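# Belief Function Irrelevance: How Much Can the Marginals Miss?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study what is lost when a normalized belief function on two finite variables, each irrelevant to the other, is replaced by the non-interactive product of its marginals. Suppose that one variable has $n$ values and that the product gives an event plausibility $\lambda>0$. We prove that the actual plausibility of the event is at least a constant times $\lambda/\min\{n,\sqrt{n\ln(e/\lambda)}\}$. We construct examples that attain this bound, up to an absolute constant, for all $n\ge2$ and $\lambda\le1/2$. On large frames, an event can have belief arbitrarily close to 1 while the product gives it belief arbitrarily close to 0. This can happen even when Dempster's combination with every irrelevant belief function, whenever defined, preserves irrelevance up to an arbitrarily small relative error. Hence the equivalence of doxastic independence and non-interactivity has no approximate form that is uniform in the size of the frames.

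**Keywords.** Belief functions, Irrelevance, Non-interactivity, Doxastic Independence, Random Sets.

## 1 Introduction

A judgment of independence allows a reasoning system to store two marginals in place of a joint model. For probabilities, nothing is lost in doing so once learning about one variable leaves the beliefs about the other unchanged. For belief functions, these are two different properties. The insensitivity to conditioning is called *irrelevance*, and the recovery of the joint model as the product of its marginals is called *non-interactivity*.

Shafer [11] separated the two properties under the names of cognitive and evidential independence. Ben Yaghlane, Smets and Mellouli [1] identified what must be added to the first to obtain the second. They call a belief function *doxastically independent* if it is irrelevant and its combination with every irrelevant belief function is again irrelevant, and they prove that this is equivalent to non-interactivity. Their $2\times2$ example shows that the added condition cannot be dropped. In it, a diagonal has plausibility $0.66$, against $0.82$ under the product of the marginals.

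Products of belief functions are also characterized by Hendon et al. [5] and Ghirardato [4], who start from the factorization of belief rather than plausibility. Other independence concepts are compared in [2], and possibilistic products are studied in [3], [7]. For copulas, the distance from a weak form of independence to full independence is studied in [6]. We know of no corresponding determination for irrelevance.

The purpose of this paper is to find how much of the theorem of [1] survives when its preservation hypothesis is weakened. Let $Pl$ be a normalized irrelevant plausibility function on a finite frame $X\times Y$ with $|X|=n$, and let $Pl^*$ be that of the product of its marginals. Put
$$\Phi(n,\lambda)=\min\left\{n,\ \sqrt{n\ln(e/\lambda)}\right\}.$$
We consider two weakenings.

- **No preservation.** If $Pl^*(E)=\lambda>0$, then $Pl(E)\ge\lambda/(900\,\Phi(n,\lambda))$ (theorem 1). For every $n\ge2$ and $0<\lambda\le1/2$, there is an example with $Pl^*(E)=\lambda$ and $Pl(E)\le10\lambda/\Phi(n,\lambda)$ (theorem 3). The factor $n$ is elementary; the content lies in the square root and its sharpness. The largest loss of belief on an event is $1-n^{-1/2+o(1)}$ (theorem 4).

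- **Approximate preservation.** On large enough frames, the loss can still be arbitrarily close to 1 when irrelevance holds exactly and is preserved up to any prescribed factor $1+\varepsilon$ (theorem 6).

Section 2 fixes the notation, and section 3 recalls a possibilistic example needed later. We prove the lower bound in section 4 and construct the matching examples in section 5. Section 6 treats approximate doxastic independence, and section 7 concludes.

## 2 Belief Function Theory

### 2.1 Definitions

All frames are finite. A *basic belief assignment* (bba) is a probability distribution on the subsets of a frame. It is *normalized* if the empty set has mass zero. As a device for computation, we represent a bba $M$ by a random set $R$ with law $M$ [8]. Two sets *meet* if their intersection is nonempty. For normalized $M$,
$$Pl(E)=P(R\text{ meets }E),\qquad Bel(E)=1-Pl(\overline E).$$
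The *conjunctive combination* of two bba's is the law of the intersection of independent random sets representing them. *Dempster's rule* conditions this intersection on being nonempty, and is defined when that event has positive probability.

A *rectangle* is a set $x\times y$ with $x\subseteq X$ and $y\subseteq Y$. The *marginals* of a bba on $X\times Y$ are the laws of the two projections of $R$.

**Definition 1** *Let $M$ be a normalized bba on $X\times Y$. Its product $M^*$ is the law of $A\times B$, where $A$ and $B$ are independent and have the marginals of $M$ as their laws. We call $M$ non-interactive if $M=M^*$. We call $M$ irrelevant if*
$$Pl(x\times y)=Pl(x\times Y)\,Pl(X\times y)\qquad\text{for all }x\subseteq X,\ y\subseteq Y.\tag{1}$$

By [1, theorem 6], relation (1) is equivalent to the definition of irrelevance by conditioning. Throughout, irrelevant and non-interactive bba's are understood to be normalized. We write $Bel^*$ and $Pl^*$ for the functions of $M^*$.

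### 2.2 Two Elementary Properties

We write $R\approx R'$ if the random sets $R$ and $R'$ have the same probability of meeting each rectangle.

**Lemma 1** *Suppose that $R\approx A\times B$, where $A$ and $B$ are independent nonempty random sets. Then the law of $R$ is irrelevant, and its product is the law of $A\times B$.*

**Proof.** We have $Pl(x\times y)=P(A\text{ meets }x)\,P(B\text{ meets }y)$. Taking $x=X$ or $y=Y$ gives the normalization and the marginal plausibility functions, which determine the marginals. Relation (1) follows. □

**Lemma 2** *Let $T,T'$ be random subsets of $X$, and let $c$ be a constant with $P(T\text{ meets }x)=c\,P(T'\text{ meets }x)$ for all $x\subseteq X$. Then $P(T\cap x=t)=c\,P(T'\cap x=t)$ whenever $\emptyset\ne t\subseteq x$.*

**Proof.** Since $t\neq\emptyset$, inclusion and exclusion give
$$P(T\cap x=t)=\sum_{s\subseteq t}(-1)^{|s|+1}P\big(T\text{ meets }(x\setminus t)\cup s\big),$$
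and likewise for $T'$. □

## 3 Irrelevance in Possibility Theory

The pointwise product of two possibility distributions is a classical joint model [3], [7], and it satisfies (1). We need the following instance.

**Example.** Let $\Lambda=\{1,\dots,L\}$, $a_l=2^{1-l}$ and $b_l=2^{l-L}$. With $U,V$ independent and uniform on $(0,1)$, put
$$Q=\{l:a_l\ge U\}\times\{k:b_k\ge V\},\qquad Q'=\{(l,k):a_lb_k\ge U\}.$$
Both sets contain $(1,L)$. Each meets a nonempty rectangle $s\times t$ with probability $\max_{l\in s}a_l\cdot\max_{k\in t}b_k$, so $Q\approx Q'$.

Let $D$ be the diagonal of $\Lambda\times\Lambda$. The first side of $Q$ is $\{1,\dots,l\}$ with probability $2^{-l}$ for $l<L$, and with probability $2^{1-L}$ for $l=L$. Given this side, $Q$ meets $D$ with probability $b_l$. Also, $a_lb_l=2^{1-L}$ for every $l$. Therefore
$$P(Q\text{ meets }D)=(L+1)2^{-L},\qquad P(Q'\text{ meets }D)=2^{1-L}.\tag{2}$$
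□

The ratio in (2) is large only when both plausibilities are very small. A different mechanism is needed for a large ratio on an event to which the product gives substantial plausibility.

## 4 A Lower Bound on Plausibility

Fix an irrelevant bba $M$ on $X\times Y$ and an event $E$. Put $n=|X|$, $u=Pl(E)$ and $\lambda=Pl^*(E)$.

### 4.1 Reduction to a Diagonal

Let $R$ have law $M$, and let $A,B$ be as in definition 1. For $j\in X$, let $E_j=\{v\in Y:(j,v)\in E\}$. Define
$$S=\{(i,j)\in X\times X: R\text{ meets }\{i\}\times E_j\},\qquad C=\{j\in X:B\text{ meets }E_j\}.$$
Then $A$ and $C$ are independent, and for all $x,x'\subseteq X$,
$$\begin{gathered}P(S\text{ meets }x\times x')=P(A\text{ meets }x)\,P(C\text{ meets }x'),\\ u=P\big((i,i)\in S\text{ for some }i\big),\qquad\lambda=P(A\cap C\ne\emptyset).\end{gathered}\tag{3}$$
The rest of the section uses only these properties, and allows the sets to be empty. The properties are unchanged if we transpose $S$ and exchange $A$ with $C$, so every statement has a symmetric version.

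Write $f_i=P(i\in A)$ and $g_i=P(i\in C)$. By (3), $f_ig_i=P((i,i)\in S)\le u$. Hence
$$\lambda\le\sum_if_ig_i\le nu.\tag{4}$$
To improve on (4), we find many diagonal events that rarely occur together.

**Lemma 3** *For every $x\subseteq X$,*
$$W(x):=\sum_{i\in x}g_i\,P(A\cap x=\{i\})\le3u.$$

**Proof.** We may assume that $x$ maximizes $W$ and that $W(x)>0$. Put
$$V=\sum_{i,j\in x,\ i\ne j}g_i\,P(A\cap x=\{i,j\}),$$
the sum being over ordered pairs. For $j\in x$,
$$W(x\setminus\{j\})=\sum_{i\in x\setminus\{j\}}g_i\big[P(A\cap x=\{i\})+P(A\cap x=\{i,j\})\big].$$
Summing over $j$ and using maximality gives $(|x|-1)W(x)+V\le|x|W(x)$. Thus $V\le W(x)$.

For $x'\subseteq X$, let $T(x')=\{i:S\text{ meets }\{i\}\times x'\}$. By (3) and lemma 2,
$$P(T(x')\cap x=t)=P(C\text{ meets }x')\,P(A\cap x=t)\qquad(\emptyset\neq t\subseteq x).\tag{5}$$
Let $Z$ count the $i\in x$ with $T(\{i\})\cap x=\{i\}$. Each such $i$ has $(i,i)\in S$, so $u\ge P(Z>0)$. By (5), $\mathbb EZ=W(x)$.

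If distinct $i$ and $j$ are both counted, then $T(\{i,j\})\cap x=\{i,j\}$, because $T$ preserves unions. By (5), this has probability at most $(g_i+g_j)P(A\cap x=\{i,j\})$. It follows that $\mathbb E[Z(Z-1)]\le2V$, and so $\mathbb EZ^2\le3W(x)$. The Cauchy–Schwarz inequality gives
$$u\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{W(x)}3.$$
□

### 4.2 The Case of Comparable Ratios

Let $X_0=\{i:f_ig_i>0\}$, so that $A\cap C\subseteq X_0$ almost surely. For $J\subseteq X_0$, put $\lambda_J=P(A\cap C\text{ meets }J)$. We apply lemma 3 to a random set $x$ chosen to isolate one element of $A$. Isolation by random sampling is a standard device, as in [12].

**Lemma 4** *Let $\emptyset\neq J\subseteq X_0$ and $z>0$, with $g_i\ge z^2f_i$ for all $i\in J$. Put $c=12u\sqrt{|J|}/z$ and $d=\sum_{i\in A\cap J}g_i$. Then, for every $t>0$,*
$$P(A\cap C\text{ meets }J,\ d\le t)\le(ct)^{2/3},\qquad P(d>t)\le3c^{2/3}t^{-1/3}.\tag{6}$$
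*Furthermore, $\lambda_J\le3c^{2/3}$.*

**Proof.** Fix $t$. Put $\varphi_i=P(i\in A,\ d\le t)$ and
$$\kappa(t)=\mathbb E\big[d\,\mathbf 1_{d\le t}\big]=\sum_{i\in J}g_i\varphi_i.$$
Independently of $A$, form $x$ by selecting each $i\in J$ with $g_i\le t$ independently with probability $g_i/(2t)$. Given $A$ with $d\le t$, every $i\in A\cap J$ has $g_i\le t$. For such an $i$, the conditional probability that $A\cap x=\{i\}$ is at least
$$\frac{g_i}{2t}\Big(1-\frac d{2t}\Big)\ge\frac{g_i}{4t}.$$
Averaging lemma 3 over $x$ therefore gives $\sum_{i\in J}g_i^2\varphi_i\le12ut$.

Since $g_i\ge z^2f_i\ge z^2\varphi_i$, we have $g_i\ge z\sqrt{g_i\varphi_i}$. By convexity,
$$12ut\ \ge\ z\sum_{i\in J}(g_i\varphi_i)^{3/2}\ \ge\ \frac{z\,\kappa(t)^{3/2}}{\sqrt{|J|}}.$$
Thus $\kappa(t)\le(ct)^{2/3}$ for every $t>0$. Integrating,
$$\mathbb E\min\{1,d/t\}=\int_t^\infty\frac{\kappa(s)}{s^2}\,ds\le3c^{2/3}t^{-1/3}.\tag{7}$$
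This gives the second bound in (6).

Given $A$, the probability that $A\cap C$ meets $J$ is at most $\min\{1,d\}$. The first bound in (6) now follows from the bound on $\kappa(t)$, and the bound on $\lambda_J$ follows from (7) with $t=1$. □

**Lemma 5** *Let $J\subseteq X_0$ and $z>0$, with $z^2\le g_i/f_i\le4z^2$ for all $i\in J$. Then $\lambda_J\le144\,u\sqrt{|J|}$.*

**Proof.** Assume that $J\ne\emptyset$, and put $w=12u\sqrt{|J|}>0$. Lemma 4 applies to $d$ with $c=w/z$. Its symmetric version applies to $d'=\sum_{i\in C\cap J}f_i$ with $c'=2zw$.

Choose $t,t'$ so that $ct=c't'=(3w)^{3/2}$. By (6), the part of the event "$A\cap C$ meets $J$" on which $d\le t$ or $d'\le t'$ has probability at most $6w$. Since $d$ and $d'$ are independent, the remaining part has probability at most
$$P(d>t)\,P(d'>t')\le\frac{3c}{\sqrt{3w}}\cdot\frac{3c'}{\sqrt{3w}}=6w.$$
Hence $\lambda_J\le12w$. □

### 4.3 The General Case

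**Theorem 1** *Let $M$ be an irrelevant bba on $X\times Y$ with $|X|=n$. If $Pl^*(E)=\lambda>0$, then*
$$Pl(E)\ge\frac{\lambda}{900\,\Phi(n,\lambda)}.$$

**Proof.** By (4), it suffices to prove that $\lambda\le900\,u\sqrt{n\ln(e/\lambda)}$. We may assume that $12u\sqrt n\le\lambda$. Put $K=6+\lceil\log_4(1/\lambda)\rceil$, so that
$$2^{-K}\le\sqrt\lambda/64,\qquad K\le7\ln(e/\lambda).$$
Partition $X_0$ into the $2K$ sets
$$J_l=\{i\in X_0:4^l\le g_i/f_i<4^{l+1}\},\qquad-K\le l<K,$$
the set $J_+$ where $g_i/f_i\ge4^K$, and the set $J_-$ where $g_i/f_i<4^{-K}$.

By lemma 4 with $z=2^K$, and by its symmetric version, each of $\lambda_{J_+}$ and $\lambda_{J_-}$ is at most
$$3\big(12u\sqrt n\,2^{-K}\big)^{2/3}\le3\lambda/16.$$
By lemma 5 and the Cauchy–Schwarz inequality, $\sum_l\lambda_{J_l}\le144\,u\sqrt{2Kn}$. Thus $\lambda\le3\lambda/8+144\,u\sqrt{2Kn}$, and
$$\lambda\le\tfrac85\cdot144\sqrt{14}\;u\sqrt{n\ln(e/\lambda)}\le900\,u\sqrt{n\ln(e/\lambda)}.$$
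□

**Remark.** The bound does not depend on $|Y|$. By symmetry, $n$ may be taken to be the size of the smaller frame.

## 5 Belief Functions Attaining the Bound

### 5.1 The Case of One Layer

We start from a random rectangle and delete its diagonal points. The deletion makes it harder to meet rectangles whose sides overlap. We compensate by correlating the two sides of the random rectangle, with a distribution of correlations that makes the compensation exact.

Let $N\ge1$ and $0<p\le1$. Put
$$I=\{1,\dots,N\},\qquad\Theta=\{0\}\cup I,\qquad\Delta=\{(i,i):i\in I\}.$$
For $p^2\le r\le p$, let $P_r$ be the following law of a pair $(A,B)$ of subsets of $\Theta$. Both sets contain $0$. The elements of $I$ are placed independently according to table 1.

| | $i\in B$ | $i\notin B$ |
|---|---|---|
| $i\in A$ | $r$ | $p-r$ |
| $i\notin A$ | $p-r$ | $1-2p+r$ |

Table 1: Probabilities of the four states of an element $i\in I$ under $P_r$.

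The separate laws of $A$ and $B$ do not depend on $r$. The two sets are independent for $r=p^2$ and equal for $r=p$. We write $R^*$ for a random rectangle whose pair of sides has law $P_{p^2}$.

**Definition 2** *The bba $M_{N,p}$ on $\Theta\times\Theta$ is the law of the following set $R$.*

- *First branch, of probability $p$: draw $(A,B)$ from $P_p$ and put $R=A\times B$.*
- *Second branch: draw $r$ from the measure $p^2r^{-2}\,dr$ on $[p^2,p]$, whose total mass is the remaining probability $1-p$. Then draw $(A,B)$ from $P_r$ and put $R=(A\times B)\setminus\Delta$.*

**Theorem 2** *The bba $M_{N,p}$ is irrelevant, and its product is the law of $R^*$. It satisfies $Pl(F)\le Pl^*(F)$ for all $F\subseteq\Theta\times\Theta$, and*
$$Pl(\Delta)\le p,\qquad Pl^*(\Delta)=1-(1-p^2)^N.\tag{8}$$

**Proof.** Fix $F$. Let $h(A,B)$ be the indicator that $A\times B$ meets $F$, and put $H(r)=\mathbb E_r\,h(A,B)$. Write $A\pm i$ for $A$ with $i$ added or removed, and define
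$$\delta_i=h(A+i,B+i)-h(A-i,B+i)-h(A+i,B-i)+h(A-i,B-i).$$
Differentiating the product measure, as in Russo's formula [10], gives $H'(r)=\sum_{i\in I}\mathbb E_r\delta_i$. The variable $\delta_i$ does not depend on the state of $i$, and $P_r(i\in A\cap B)=r$. Therefore
$$H(r)-rH'(r)=\mathbb E_r\Big[h(A,B)-\sum_{i\in A\cap B\cap I}\delta_i\Big].\tag{9}$$

Let $T=F\cap(A\times B)$ and $i\in A\cap B\cap I$. If $T$ is empty, or has a point outside both row $i$ and column $i$, then $\delta_i=0$. Otherwise $\delta_i=1-h(A-i,B)-h(A,B-i)$. So $\delta_i=1$ exactly when $T=\{(i,i)\}$.

The value $\delta_i=-1$ requires points $(j,i),(i,k)\in T$ with $j,k\ne i$ and $(j,k)\notin T$. This is impossible when $F$ is a rectangle, since $T$ is then a rectangle.

It follows that the bracket in (9) is always nonnegative, and is at least 1 when $T\not\subseteq\Delta$. When $F$ is a rectangle, the bracket equals the indicator of $T\not\subseteq\Delta$, because a nonempty rectangle inside $\Delta$ is a single point. Hence
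$$\begin{aligned}Pl(F)&\le pH(p)+p^2\int_{p^2}^p\frac{H(r)-rH'(r)}{r^2}\,dr\\&=pH(p)+p^2\Big(\frac{H(p^2)}{p^2}-\frac{H(p)}p\Big)\\&=H(p^2)=P(R^*\text{ meets }F),\end{aligned}$$
with equality for rectangles. Thus $R\approx R^*$, and lemma 1 applies.

Finally, $R$ can meet $\Delta$ only in the first branch, whereas $R^*$ contains the points of $\Delta$ independently, each with probability $p^2$. This proves (8). □

**Example.** Take $p=0.01$ and $N=50\,000$, and let $E$ be the complement of $\Delta$. Conditioning on any nonempty set of values of either variable leaves the normalized beliefs about the other exactly unchanged. Yet $Bel(E)\ge0.99$ and $Bel^*(E)\le e^{-5}<0.01$. □

### 5.2 The General Case

Theorem 2 supplies the factor $\sqrt n$. To obtain the logarithm, we use $L$ layers and let the example of section 3 make their diagonal events occur together.

**Theorem 3** *For every $n\ge2$ and $0<\lambda\le1/2$, there are an irrelevant bba on a frame with $|X|=|Y|=n$ and an event $E$ such that*
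$$Pl^*(E)=\lambda,\qquad Pl(E)\le\frac{10\,\lambda}{\Phi(n,\lambda)}.$$

**Proof.** Write $\Phi=\Phi(n,\lambda)$, and choose
$$L=\min\{\lfloor n/2\rfloor,\lfloor\log_2(1/\lambda)\rfloor\},\qquad N=\lfloor n/L\rfloor-1,\qquad p=N^{-1/2}.$$
Then $L,N\ge1$ and $N\ge n/(3L)$. Also $\lfloor n/2\rfloor\ge n/3$ and $\lfloor\log_2(1/\lambda)\rfloor\ge\frac13\ln(e/\lambda)$. Consequently,
$$L\sqrt N\ge\sqrt{nL/3}\ge\Phi/3.\tag{10}$$
We work on $X=Y=\Lambda\times\Theta$, which has at most $n$ elements. Unused elements can be added at the end.

1. *The construction.* For $G\subseteq\Lambda\times\Lambda$ and $F\subseteq\Theta\times\Theta$, put
$$G\otimes F=\{((l,i),(k,j)):(l,k)\in G,\ (i,j)\in F\}.$$
Take $Q,Q'$ from section 3, independently of $R^*$ and of all the choices in definition 2. Let $\widehat R=Q'\otimes R$ in the first branch and $\widehat R=Q\otimes R$ in the second.

2. *Irrelevance.* The set $(s\times t)\otimes F$ meets $x\times y$ if and only if $F$ meets the rectangle
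$$\{i:(l,i)\in x\text{ for some }l\in s\}\times\{j:(k,j)\in y\text{ for some }k\in t\}.$$
The same holds with the two factors exchanged. So applying $\otimes$ with a fixed rectangle, on either side, preserves $\approx$.

   In the first branch $R$ is a rectangle. Conditioning on the branch and on $R$, and using $Q'\approx Q$, gives $\widehat R\approx Q\otimes R$. Conditioning on the rectangle $Q$, and using $R\approx R^*$, gives $Q\otimes R\approx Q\otimes R^*$. This last set is a rectangle with independent nonempty sides. By lemma 1, the law of $\widehat R$ is irrelevant, and its product is the law of $Q\otimes R^*$.

3. *The event.* Let $E=D\otimes\Delta$. A set $G\otimes F$ meets $E$ if and only if $G$ meets $D$ and $F$ meets $\Delta$. By (2) and (8), the plausibility $u_0$ of $E$ and its product plausibility $\lambda_0$ satisfy
$$u_0\le\frac{2^{1-L}}{\sqrt N},\qquad\lambda_0\ge(1-e^{-1})(L+1)2^{-L}\ge2^{-L}\ge\lambda.$$
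By (10), $u_0/\lambda_0\le6/((1-e^{-1})\Phi)\le10/\Phi$.

4. *Scaling.* Put $\sigma=\lambda/\lambda_0$ and $v=(1,0)\in Y$. Independently, with probability $1-\sigma$, replace $\widehat R$ by the product of its projection on $X$ with $\{v\}$. If $f,g$ are the old marginal plausibility functions, the new plausibility of $x\times y$ is
$$f(x)\big(\sigma g(y)+(1-\sigma)\mathbf 1_{v\in y}\big).$$
So the new bba is irrelevant. No point of $E$ has second coordinate $v$. Hence now $Pl^*(E)=\sigma\lambda_0=\lambda$ and $Pl(E)=\sigma u_0\le10\lambda/\Phi$. □

We next measure the loss by a difference. Let $\gamma(n)$ be the supremum of $Bel(E)-Bel^*(E)$ over all events and all irrelevant bba's with $|X|=n$ and $Y$ finite.

**Theorem 4** *For $n\ge3$,*
$$1-3\sqrt{\frac{\ln n}n}\ \le\ \gamma(n)\ \le\ 1-\frac1{2400\sqrt n}.$$

**Proof.** By complementation, $\gamma(n)$ is also the supremum of $Pl^*(E)-Pl(E)$. In (8), take $N=n-1$ and $p=\sqrt{(\ln N)/N}$. The difference is then at least $1-1/N-p$. Since $N\ge2n/3$, each of $1/N$ and $p$ is at most $\frac32\sqrt{(\ln n)/n}$. This proves the lower bound.

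If $Pl^*(E)\le1/2$, the difference is at most $1/2$. Otherwise, theorem 1 gives
$$Pl(E)\ge\frac1{1800\sqrt{n\ln(2e)}}\ge\frac1{2400\sqrt n}.$$
This proves the upper bound. □

## 6 Approximate Doxastic Independence

By [1, theorem 8], an irrelevant bba that is not non-interactive loses its irrelevance when combined with some irrelevant bba. One might expect a large departure from non-interactivity to force a large failure of this kind. We show that it does not.

**Definition 3** *A normalized bba is irrelevant up to a factor $\rho\ge1$ if, for all $x\subseteq X$ and $y\subseteq Y$,*
$$\rho^{-1}Pl(x\times Y)\,Pl(X\times y)\le Pl(x\times y)\le\rho\,Pl(x\times Y)\,Pl(X\times y).$$

The error is relative, so this definition also controls conditioning on events of very small positive plausibility.

Fix $N\ge1$ and $0<p<1$, and put $\eta=2p\ln(1/p)<1$. In definition 2, let $R^\circ=A\times B$ in the first branch and $R^\circ=A\times\big(B\setminus(A\cap I)\big)$ in the second. Then $R^\circ$ is a rectangle contained in $R$.

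**Lemma 6** *For every rectangle $F$, we have $P(R^\circ\text{ meets }F)\ge(1-\eta)\,P(R^*\text{ meets }F)$.*

**Proof.** Let $F=x\times y$, $f=P(A\text{ meets }x)$ and $g=P(B\text{ meets }y)$. Both $R$ and $R^*$ meet $F$ with probability $fg$.

Suppose that $R$ meets $F$ and $R^\circ$ does not. Then we are in the second branch, $A$ meets $x$, and $\emptyset\ne B\cap y\subseteq A\cap I$. Let $j$ be the least element of $B\cap y$, so that $j\in A\cap B\cap I$. We bound the probabilities of two cases under $P_r$, using
$$P_r(i\in A\mid i\notin B)=P_r(i\in B\mid i\notin A)=\frac{p-r}{1-p}\le p\qquad(i\in I).$$

Case 1: $A$ meets $x\setminus\{j\}$. For fixed $j\in I$, the event that $j=\min(B\cap y)$ and $j\in A$ has probability $(r/p)\,P(j=\min(B\cap y))$. Given this event, the other elements of $I$ belong to $A$ independently, each with probability at most $p$. So $A$ meets $x\setminus\{j\}$ with conditional probability at most $f$. Summing over $j$ gives at most $(r/p)fg$.

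Case 2: $A\cap x=\{j\}$. Since $(j,j)\notin R$, the set $B$ must meet $y\setminus\{j\}$. For fixed $j\in I$, the event that $A\cap x=\{j\}$ and $j\in B$ has probability $(r/p)\,P(A\cap x=\{j\})$. Given this event, $B$ meets $y\setminus\{j\}$ with probability at most $g$, by the same argument. Summing over $j$ again gives at most $(r/p)fg$.

The total probability that $R$ meets $F$ and $R^\circ$ does not is thus at most
$$fg\int_{p^2}^p\frac{2r}p\cdot\frac{p^2}{r^2}\,dr=\eta\,fg.$$
□

**Theorem 5** *Let $0<p<1$ and $\eta=2p\ln(1/p)$, and let $M_0$ be any irrelevant bba on $\Theta\times\Theta$. Whenever Dempster's combination of $M_0$ with $k$ copies of $M_{N,p}$ is defined, it is irrelevant up to the factor $(1-\eta)^{-2k}$.*

**Proof.** Call a random set $T$ *$\alpha$-factorized* if there is a random rectangle $T^*$ with independent, possibly empty, sides such that
$$\alpha\,P(T^*\text{ meets }F)\le P(T\text{ meets }F)\le P(T^*\text{ meets }F)$$
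for all rectangles $F$. A random set with law $M_0$ is $1$-factorized.

Let $T$ be $\alpha$-factorized. Take $T$, $T^*$, $R^*$ and the pair $(R,R^\circ)$ to be independent. For a rectangle $F$,
$$P(R\cap T\text{ meets }F)\le P(R^*\cap T\text{ meets }F)\le P(R^*\cap T^*\text{ meets }F).$$
The first inequality is theorem 2 applied to each value of $T\cap F$. The second holds because $R^*\cap F$ is a rectangle. In the other direction,
$$\begin{aligned}P(R\cap T\text{ meets }F)&\ge P(R^\circ\cap T\text{ meets }F)\\&\ge\alpha\,P(R^\circ\cap T^*\text{ meets }F)\\&\ge\alpha(1-\eta)\,P(R^*\cap T^*\text{ meets }F).\end{aligned}$$
Here the second step uses that $R^\circ\cap F$ is a rectangle, and the third applies lemma 6 to the rectangle $T^*\cap F$. The sides of $R^*\cap T^*$ are independent, so $R\cap T$ is $\alpha(1-\eta)$-factorized.

By induction, the conjunctive combination of $M_0$ with $k$ copies of $M_{N,p}$ is $(1-\eta)^k$-factorized. Let $pl$ be its unnormalized plausibility function. Let $f,g$ be the plausibility functions of the sides of the corresponding $T^*$. Both
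$$pl(x\times y)\,pl(\Theta\times\Theta)\qquad\text{and}\qquad pl(x\times\Theta)\,pl(\Theta\times y)$$
lie between $(1-\eta)^{2k}$ and $1$ times $f(x)g(y)f(\Theta)g(\Theta)$. Dividing by $pl(\Theta\times\Theta)^2$ proves the theorem. □

The factor in theorem 5 does not depend on $N$. This leads to our last result.

**Theorem 6** *For every $\varepsilon>0$ and $k\ge1$, there is an irrelevant bba $M$ on a finite frame with the following properties.*

1. *Dempster's combination of any irrelevant bba on that frame with at most $k$ copies of $M$, whenever defined, is irrelevant up to the factor $1+\varepsilon$.*
2. *Some event $E$ has $Bel(E)\ge1-\varepsilon$ and $Bel^*(E)\le\varepsilon$.*
3. *For every non-interactive bba $M'$ on that frame, whatever its marginals, some event $F$ has $|Bel(F)-Bel'(F)|\ge1/3-\varepsilon$.*

**Proof.** Choose $0<p<\min\{1,\varepsilon\}$ so small that $(1-\eta)^{-2k}\le1+\varepsilon$. Then choose $N$ with $(1-p^2)^N\le\varepsilon$, and take $M=M_{N,p}$. Theorem 5 gives assertion 1. Relation (8) gives assertion 2, with $E=\overline\Delta$.

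For assertion 3, let $\delta=\max_F|Pl(F)-Pl'(F)|$, which is also the largest difference of beliefs. Let $A',B'$ be the independent sides of a random rectangle with law $M'$. Then $Pl'(\Delta)=P(A'\cap B'\cap I\ne\emptyset)$.

Replace $A'$, and then $B'$, by an independent set having the corresponding marginal law of $M$. Given the other set, the probability is a marginal plausibility, so each replacement changes it by at most $\delta$. Hence
$$Pl^*(\Delta)\le Pl'(\Delta)+2\delta\le Pl(\Delta)+3\delta,$$
and $\delta\ge(1-2\varepsilon)/3$. □

**Remark.** For probability measures, irrelevance and factorization are equivalent [9], and the equivalence is stable. Indeed, the inequalities of definition 3 for singletons can be summed over any event, giving $\rho^{-1}P^*\le P\le\rho P^*$ on frames of every size.

## 7 Conclusion

Under irrelevance, the product of the marginals can overstate a plausibility by a factor of order $\min\{n,\sqrt{n\ln(e/\lambda)}\}$ and no more, where $\lambda\le1/2$ is the value given by the product. On large frames, it can erase nearly all the belief in an event. Exact preservation of irrelevance under Dempster's rule excludes any loss [1], but preservation up to a fixed relative error still allows a loss arbitrarily close to 1.

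We have not optimized the constants. Theorem 1 holds for all $0<\lambda\le1$, but we have not determined the sharp order as $\lambda$ approaches 1. In particular, theorem 4 leaves a factor $\sqrt{\ln n}$ between the two bounds on $1-\gamma(n)$.
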